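# Anchored Trust-Region Framework with Near-Optimal Second-Order Guarantees for Expectation-Constrained Optimization over Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an $(\epsilon_g,\epsilon_H)$-accurate second-order stationary point of a nonconvex stochastic problem with expectation constraints over an arbitrary closed convex set $\mathcal X$. Bollapragada and Kumar proved the sample complexity bound $\tilde O(\epsilon_g^{-5}+\epsilon_g^{-4}\epsilon_H^{-5})$, assuming that a suitable subproblem solver exists. We keep their assumptions on the problem and remove the assumption on the solver.

We show that $\tilde O(\epsilon_g^{-3}+\epsilon_H^{-3})$ sampled values, gradients and Hessians suffice for every $\mathcal X$, which is optimal up to logarithms. When curvature is available only through Hessian-vector products, our bound is at most $k+1$ times $\tilde O(\epsilon_g^{-3}+\epsilon_g^{-1}\epsilon_H^{-4}+\epsilon_H^{-5})$. Here $k$ is the codimension of the lineality space of $\mathcal X$, and we prove that linear dependence on $k$ is necessary. Our curvature condition contains a boundary term, without which approximate stationary points need not exist. For $\mathcal X=\mathbb R^d$ it implies the earlier condition.

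## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}\ f(x):=\mathbb E[F(x,\xi)]\qquad\text{s.t.}\qquad c(x):=\mathbb E[C(x,\zeta)]=0. \tag{1.1}$$
The set $\mathcal X\subseteq\mathbb R^d$ is known, closed and convex. The functions $f:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ are smooth, may be nonconvex, and are observed only through samples. The set $\mathcal X$ matters even in basic applications: fairness and Neyman–Pearson constraints are inequalities, so their slack variables are confined to an orthant.

Bollapragada and Kumar [6] gave the first second-order sample complexity bounds for (1.1). Their general result [6, Theorem 3.8] postulates a solver for the augmented Lagrangian subproblems. Their unconditional results require $\mathcal X=\mathbb R^d$, and they list general convex sets as an open problem. We treat every closed convex set and improve the rates.

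### 1.1 Notation and Preliminary Definitions

Norms are Euclidean or operator norms. The tangent and normal cones of $\mathcal X$ are $T_{\mathcal X}$ and $N_{\mathcal X}$. We set
$$\operatorname{lin}\mathcal X:=\{z:\mathcal X+\mathbb Rz=\mathcal X\},\qquad k:=d-\dim\operatorname{lin}\mathcal X .$$
Thus $k=0$ for $\mathcal X=\mathbb R^d$, $k\le m$ if $\mathcal X$ restricts only slack variables, and always $k\le d$.

Let $\theta=(\xi,\zeta)$, $H(x,\theta)=(F(x,\xi),C(x,\zeta))$, $h=(f,c)$, and $\mathcal L(x,\lambda)=f(x)+\lambda^\top c(x)$. Derivatives are taken in $x$. We write $\nabla h$ for the Jacobian and $\nabla^2h$ for the tuple of Hessians. For a tuple $B$ of symmetric matrices, let
$$w\cdot B=\sum_j w^{(j)}B^{(j)},\qquad \|B\|=\max_{\|w\|=1}\|w\cdot B\|,\qquad B[u,u]=(u^\top B^{(j)}u)_j .$$
Constants in $O(\cdot)$ depend only on $m$ and on the constants $L,\mu$ of Section 2. The notation $\tilde O(\cdot)$ also hides polylogarithmic factors in $d$, the inverse tolerances and the inverse failure probability.

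The target in [6] is a point $x\in\mathcal X$ and a multiplier $\lambda$ such that
$$\begin{gathered}\operatorname{dist}(-\nabla\mathcal L(x,\lambda),N_{\mathcal X}(x))\le\epsilon_g,\qquad\|c(x)\|\le\epsilon_g,\\ u^\top\nabla^2\mathcal L(x,\lambda)u\ge-\epsilon_H\|u\|^2\quad\text{for all }u\in T_{\mathcal X}(x)\cap\operatorname{Null}(\nabla c(x)).\end{gathered}\tag{1.2}$$
On a general convex set, such a point may not exist.

**Example 1.1.** Take $\mathcal X=[-1,1]$, $f(x)=-x^2$ and $c\equiv0$, without noise. Assumptions 2.1, 2.2 and 3.1–3.3 of [6] hold. Every tangent cone contains a unit vector and $f''=-2$, so (1.2) fails everywhere when $\epsilon_H<2$. The solver postulated in [6, Assumption 3.4] therefore does not exist for this problem.

The curvature condition must account for the boundary. We use a finite-radius form of the term that does so in classical second-order theory [7]; see also [8].

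**Definition 1.2.** A point $x\in\mathcal X$ is an *$(\epsilon_g,\epsilon_H)$-accurate second-order stationary point with radius $r_0>0$* if there are $\lambda\in\mathbb R^m$, $\nu\in N_{\mathcal X}(x)$ and $\beta\ge0$ such that

- (i) $\|\nabla\mathcal L(x,\lambda)+\nu\|\le\epsilon_g$;
- (ii) $\|c(x)\|\le\epsilon_g$;
- (iii) for all $u\in\mathcal X-x$ with $\|u\|\le r_0$,
$$u^\top\nabla^2\mathcal L(x,\lambda)u+\beta\|\nabla c(x)u\|^2-2\nu^\top u\ge-\epsilon_H\|u\|^2.$$

**Remark 1.3.** Conditions (i) and (ii) give the first line of (1.2).

- If $\nu=0$, then (iii) extends to $T_{\mathcal X}(x)$ by scaling and continuity, so all of (1.2) holds. This covers interior points, and hence $\mathcal X=\mathbb R^d$.
- If $\mathcal X$ is polyhedral, (iii) gives the curvature inequality of (1.2) on the whole critical cone $T_{\mathcal X}(x)\cap\operatorname{Null}(\nabla c(x))\cap\nu^\perp$. This includes directions that leave weakly active constraints.

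**Definition 1.4.** As in [6], the sample complexity $\mathcal W$ counts sampled constraint values, sampled gradients and sampled Hessian-vector products. We write $\mathcal W_{\rm H}$ for the count in which a full sampled Hessian also costs one evaluation. Neither count includes computation with known quantities.

### 1.2 Contributions

1. **A bound for every closed convex set.** We prove $\mathcal W_{\rm H}=\tilde O(\epsilon_g^{-3}+\epsilon_H^{-3})$, which matches the unconstrained lower bound of [9]. We need no linear independence constraint qualification (LICQ) and no strict complementarity.

2. **Better rates in the oracle model of [6].** For $\epsilon_g\le\epsilon_H\le\epsilon_g^{1/3}$, Theorem 4.2 gives
$$\mathcal W=\tilde O\Big(\epsilon_g^{-3}+\min\{d,\ (k+1)\epsilon_H^{-2}\}\,\epsilon_g^{-1}\epsilon_H^{-2}\Big).$$
Other pairs of tolerances are handled by tightening one of them. For fixed $k$, this improves even the conditional bound of [6] by a factor of at least $\epsilon_g^{-2}$, up to logarithms, for all tolerances. The guarantees hold with any prescribed probability and in expectation.

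3. **Necessity of the factor $k$.** We prove $\mathcal W=\Omega(k)$ for all randomized algorithms, even on noiseless quadratics (Theorem 5.2).

| Result | Set | $\epsilon_H=\sqrt\varepsilon$ | $\epsilon_H=\varepsilon$ |
|---|---|---|---|
| [6, Theorem 3.8], solver assumed | convex | $\varepsilon^{-6.5}$ | $\varepsilon^{-9}$ |
| [6, Theorem 4.2(i)] | $\mathbb R^d$ | $\varepsilon^{-7.5}$ | $\varepsilon^{-10}$ |
| **Theorem 4.2, Option II** | convex | $(k+1)\varepsilon^{-3}$ | $(k+1)\varepsilon^{-5}$ |
| **Theorem 4.2, Option I** | convex | $\varepsilon^{-3}+d\varepsilon^{-2}$ | $d\varepsilon^{-3}$ |
| **Theorem 4.2, Option I**, count $\mathcal W_{\rm H}$ | convex | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| Lower bound [9], either count | $\mathbb R^d$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

*Table 1. Bounds for $\epsilon_g=\varepsilon$, without logarithms. The count is $\mathcal W$ unless indicated. The rows for [6] refer to (1.2), and ours refer to Definition 1.2.*

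### 1.3 Literature Review

**Expectation-Constrained Optimization.** Under the regularity condition used here, the methods of [1, 13] find first-order points with $\tilde O(\epsilon_g^{-5})$ samples. Cui et al. [10] obtain $O(\epsilon_g^{-3})$ for first-order points when $\mathcal X=\mathbb R^d$ and LICQ holds uniformly. The closest work to ours is [6].

**Second-Order Methods.** Without constraints, $\tilde O(\epsilon_g^{-3}+\epsilon_g^{-2}\epsilon_H^{-2}+\epsilon_H^{-5})$ gradients and Hessian-vector products suffice [4, 11]. Work of Wu et al., described in [9], removes the middle term. Chen et al. [9] prove the rate $\tilde\Theta(\epsilon_g^{-3}+\epsilon_H^{-3})$ when full Hessians are available. Their algorithm gives curvature steps random signs, which is not possible at a boundary. Deterministic convex constraints are studied in [8, 14, 15].

**Techniques.** Our estimators combine recursive and nested variance reduction [11, 19] with Taylor corrections of function values [18] and gradients [20]. A related dyadic scheme, indexed by iteration count, appears in [9]. Keeping several proximal centers resembles recursive regularization [2]. Huber smoothing of an exact penalty and trust regions are classical. What we add is a coupling of these tools, in which each proximal term pays for renewing the estimator at its own length scale.

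### 1.4 Paper Organization

Section 2 gives the algorithm and its iteration complexity. Section 3 bounds the cost of estimation. Section 4 constructs the subproblem solvers and proves the main theorem. Section 5 contains the lower bounds, and Section 6 discusses limitations.

## 2 Algorithmic Framework

Fix a starting point $x_0\in\mathcal X$.

**Assumption 2.1.** The first and second derivatives of $H$ are unbiased for those of $h$. There is $L\ge1$ such that $f(x_0)-\inf_{\mathcal X}f\le L$ and $\|c(x_0)\|\le L$. Moreover, almost surely, for all $x,y\in\mathcal X$,
$$\max\{\|C(x,\zeta)-c(x)\|,\ \|\nabla H(x,\theta)\|,\ \|\nabla^2H(x,\theta)\|\}\le L,$$
$$\|\nabla^2H(x,\theta)-\nabla^2H(y,\theta)\|\le L\|x-y\|.$$

**Assumption 2.2.** There is $\mu\in(0,1]$ such that $\operatorname{dist}(-\nabla c(x)^\top c(x),N_{\mathcal X}(x))\ge\mu\|c(x)\|$ for all $x\in\mathcal X$.

Both follow from Assumptions 2.1, 2.2 and 3.1–3.3 of [6], after restriction to the affine hull of $\mathcal X$ if necessary.

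**Parameters.** Fix working tolerances with $0<\epsilon\le\gamma\le\min\{\epsilon^{1/3},1/2\}$. Set
$$r=\sqrt{\epsilon\gamma},\qquad\alpha=1/\epsilon,\qquad\rho=4L/\mu,\qquad\kappa=2\rho L,\qquad\sigma=\kappa\gamma,\qquad\Lambda=6\kappa,$$
$$n=\lceil\log_2(1/r)\rceil,\qquad\eta=\frac1{1024\rho n},\qquad T=\Big\lfloor\frac{27\kappa n}{\epsilon\gamma^2}\Big\rfloor+1.$$
We will often use
$$\epsilon\le r\le\gamma,\qquad r^2\le\gamma r\le\epsilon,\qquad\alpha r^2=\gamma.\tag{2.1}$$
Each level $\ell=0,\dots,n$ has a radius $R_\ell=2^{n-\ell}r$ and an accuracy $\omega_\ell=\min\{\gamma R_\ell,\epsilon\}$. Note that $1\le R_0<2$ and $\omega_nR_n=\gamma r^2=\epsilon\gamma^2$.

**Estimators.** Option I stores Hessian matrices, while Option II uses only products. Let $\chi_\ell=1$ if Option I is used and $\gamma R_\ell\le\epsilon$, and let $\chi_\ell=0$ otherwise. Set $\chi_{-1}=0$.

Level $\ell$ stores an *anchor* $a_\ell\in\mathcal X$ and estimates $v_\ell$, $G_\ell$ and, under Option I, $B_\ell$. These estimate the value, Jacobian and Hessians of $h$ at $a_\ell$. Define $H_{-1}=H$ and
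$$\begin{aligned}H_\ell(y,\theta)={}&H(y,\theta)+v_\ell-H(a_\ell,\theta)+(G_\ell-\nabla H(a_\ell,\theta))(y-a_\ell)\\&+\tfrac{\chi_\ell}2(B_\ell-\nabla^2H(a_\ell,\theta))[y-a_\ell,y-a_\ell].\end{aligned}\tag{2.2}$$
With the stored quantities held fixed, let $h_\ell=(f_\ell,c_\ell)=\mathbb E_\theta H_\ell(\cdot,\theta)$.

To *refresh* level $\ell$ at $x$, do the following.

- Set $a_\ell=x$.
- Let $(v_\ell,G_\ell)$ be the mean of $(H_{\ell-1}(x,\theta),\nabla H_{\ell-1}(x,\theta))$ over $N_\ell$ new samples.
- Under Option I, let $B_\ell$ be the mean of $B_{\ell-1}+\nabla^2H(x,\theta)-\nabla^2H(a_{\ell-1},\theta)$ over $N'_\ell$ new samples. For $\ell=0$, average $\nabla^2H(x,\theta)$ instead.

The batch sizes are given in (3.1). The objective component of $v_\ell$ never affects the iterates and is not computed. In the analysis we define it to be exactly $f_{\ell-1}(a_\ell)$.

**Merit function.** For $p,q>0$, let
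$$\operatorname{hub}_{p,q}(z)=\max_{\|w\|\le p}\Big\{w^\top z-\frac{\|w\|^2}{2q}\Big\}.$$
Its gradient is the projection of $qz$ onto the ball of radius $p$, and is therefore $q$-Lipschitz. The function vanishes at $0$ and is at least $\frac12\min\{q\|z\|^2,p\|z\|\}$. Define
$$\varphi=\operatorname{hub}_{\rho,\alpha},\qquad\Psi(y)=\frac1n\sum_{\ell=0}^{n-1}\operatorname{hub}_{\epsilon,\gamma}(y-a_\ell),\qquad\Phi(y)=f_n(y)+\varphi(c_n(y))+\Psi(y).$$
Then $\|\nabla\Psi\|\le\epsilon$, and $\nabla\Psi$ is $\gamma$-Lipschitz.

> **Algorithm 1 (Anchored trust-region method).**
> Set $x=x_0$ and refresh levels $0,\dots,n$ in order. Repeat the following at most $T$ times.
>
> 1. Let $\hat c$ be the constraint part of $v_n$. Let $g^\top$ and $J$ be the objective row and the constraint rows of $G_n$. Set $\lambda=\nabla\varphi(\hat c)$ and $b=g+J^\top\lambda+\nabla\Psi(x)$.
> 2. Under Option I, set $W=(1,\lambda)\cdot B_n$. Under Option II, let $W$ be the mean of $(1,\lambda)\cdot\nabla^2H(x,\theta)$ over $N_0'$ new samples, accessed only through products.
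> 3. Set $Q=W+4\sigma I$ and $\mathcal D=\{s:x+s\in\mathcal X,\ \|s\|\le r\}$. Obtain $s\in\mathcal D$ from a solver for the model
> $$M(s)=b^\top s+2\alpha\|Js\|^2+\tfrac12s^\top Qs.$$
> 4. If $\pi(s):=\alpha\|Js\|^2+\sigma\|s\|^2<\sigma r^2/36$, return $x+s$.
> 5. Replace $x$ by $x+s$. Let $j$ be the smallest $\ell<n$ with $\|x-a_\ell\|>R_\ell$, or $j=n$ if there is none. Refresh levels $j,\dots,n$ in order.
>
> If no point has been returned, return $x$.

At the start of each iteration, $a_n=x$ and $\|x-a_\ell\|\le R_\ell$ for all $\ell$. Also $b=\nabla\Phi(x)$ and $\|(1,\lambda)\|\le2\rho$.

We now state what the solver must deliver. Let $U$ be the span of $(\operatorname{lin}\mathcal X)^\perp$, $b$ and the rows of $J$, so that $\dim U\le k+m+1$. Let $P$ be the orthogonal projector onto $U^\perp$. Adding a vector of $U^\perp$ to $s$ does not change $b^\top s$, $Js$, or whether $x+s\in\mathcal X$.

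**Definition 2.3.** A subspace $V\supseteq U$ is *sufficient* if every $u\in\mathbb R^d$ has a companion $u'\in V$ with
$$u'-u\in U^\perp,\qquad\|u'\|\le3\|u\|,\qquad u'^\top Qu'\le u^\top Qu+\gamma^2\|u\|^2.\tag{2.3}$$
A step $s$ is *admissible* if one of the following holds:

- (a) $s$ minimizes $M$ over $\mathcal D\cap V$ for a sufficient subspace $V$;
- (b) $s\in U^\perp$, $\|s\|=r$ and $s^\top Qs\le\sigma r^2$.

A run is *accurate* if all its steps are admissible, every refresh satisfies
$$\|v_\ell-h_{\ell-1}(a_\ell)\|\le\eta\omega_\ell R_\ell,\qquad\|G_\ell-\nabla h_{\ell-1}(a_\ell)\|\le\eta\omega_\ell,\qquad\|E_\ell\|\le\eta\gamma,\tag{2.4}$$
and every iteration satisfies
$$\|W-\nabla^2\mathcal L(x,\lambda)\|\le\gamma.\tag{2.5}$$
Here $E_\ell=B_\ell-\nabla^2h(a_\ell)$ under Option I, and $E_\ell=0$ under Option II.

For the rest of this section, Assumptions 2.1 and 2.2 hold and the run is accurate. In particular, $\|Q\|\le\kappa+\gamma+4\sigma\le\Lambda$.

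**Lemma 2.4 (Surrogate errors).** Let $p_\ell=h_\ell-h_{\ell-1}$. If $\|y-a_\ell\|\le2R_\ell$, then
$$\|p_\ell(y)\|\le7\eta\omega_\ell R_\ell,\qquad\|\nabla p_\ell(y)\|\le5\eta\omega_\ell.\tag{2.6}$$
At the start of each iteration,
$$\|v_n-h(x)\|\le\epsilon,\qquad\|G_n-\nabla h(x)\|\le\epsilon,\qquad\sup_{y\in\mathcal X}\|\nabla^2h_n(y)-\nabla^2h(y)\|\le\eta\gamma.\tag{2.7}$$

*Proof.* By (2.2), $h_\ell-h$ is a polynomial of degree at most two with Hessian $\chi_\ell E_\ell$. Also $h_\ell(a_\ell)=v_\ell$ and $\nabla h_\ell(a_\ell)=G_\ell$. A refresh of level $\ell-1$ is always followed by a refresh of level $\ell$. Hence (2.4) bounds the value and Jacobian of the current $p_\ell$ at $a_\ell$.

The sequence $\chi_\ell$ is nondecreasing, so the Hessian of $p_\ell$ vanishes unless $\chi_\ell=1$. In that case its norm is at most $2\eta\gamma=2\eta\omega_\ell/R_\ell$. Expanding $p_\ell$ about $a_\ell$ gives (2.6).

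Summing (2.6) over $\ell$ bounds the first two errors in (2.7) by $28\eta\epsilon$ and $5\eta(n+1)\epsilon$. The third error equals $\|\chi_nE_n\|$. ∎

**Lemma 2.5 (Descent).** If the algorithm does not stop in Step 4, then $\Phi(x+s)\le\Phi(x)-\gamma r^2/9$, where $\Phi$ is taken before the refresh.

*Proof.* Let $\Delta=c_n(x+s)-c_n(x)$. Smoothness of $\varphi$ gives
$$\varphi(c_n(x+s))\le\varphi(\hat c)+\lambda^\top\Delta+\tfrac\alpha2\|\Delta\|^2.$$
By (2.7), $\|\nabla^2h_n\|\le2L$ on $\mathcal X$, so $\|\Delta-Js\|\le L\|s\|^2$. With (2.1), this yields
$$\tfrac\alpha2\|\Delta\|^2\le\alpha\|Js\|^2+L^2\gamma\|s\|^2.$$

On the segment $[x,x+s]$, the Hessian of $f_n+\lambda^\top c_n$ differs from $W$ by at most $\kappa r+2\rho\eta\gamma+\gamma\le(\kappa+2)\gamma$. Including the smoothness of $\Psi$, we obtain
$$\begin{aligned}\Phi(x+s)-\Phi(x)&\le b^\top s+\tfrac12s^\top Ws+\alpha\|Js\|^2+\big(\tfrac\kappa2+\tfrac32+L^2\big)\gamma\|s\|^2\\&\le M(s)-\pi(s),\end{aligned}$$
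where the last inequality uses $\kappa\ge8L^2$.

A step of type (a) has $M(s)\le M(0)=0$. A step of type (b) has $M(s)\le\sigma r^2/2=\pi(s)/2$. In both cases the decrease is at least $\pi(s)/2\ge\sigma r^2/72\ge\gamma r^2/9$. ∎

**Lemma 2.6 (Termination).** There is $K\ge2$, depending only on $L$ and $\mu$, with the following property. If $\gamma\le1/K$ and the algorithm stops in Step 4, then $\bar x=x+s$ is a $(K\epsilon,K\gamma)$-accurate second-order stationary point with radius $r/4$.

*Proof.* The stopping test and (2.1) give $\|s\|<r/6$ and $\alpha\|Js\|\le\sqrt\kappa\,\gamma/6$. The step is therefore of type (a), for some sufficient $V$. Define
$$\bar\lambda=\lambda+4\alpha Js,\qquad\nu=-(I-P)\nabla M(s),\qquad w=P\nabla M(s)=PQs.$$
Then $\|\bar\lambda-\lambda\|=O(\gamma)$. Together with (2.5) and $r\le\gamma$, this implies
$$\|\nabla^2\mathcal L(y,\bar\lambda)-Q\|=O(\gamma)\quad\text{for }y\in[x,\bar x].\tag{2.8}$$

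*The normal vector.* Let $u\in\mathcal X-\bar x$. For small $t>0$, the vector $s+t(I-P)u$ lies in $\mathcal D\cap V$. Optimality of $s$ gives $\nu^\top u\le0$, so $\nu\in N_{\mathcal X}(\bar x)$.

For $u'\in V$, both $s\pm tPu'$ lie in $\mathcal D\cap V$ for small $t$. Hence $\nabla M(s)^\top Pu'=0$, that is,
$$\nabla M(s)^\top u'=-\nu^\top u'\quad\text{for all }u'\in V.\tag{2.9}$$

*Condition (i).* Put $u=s-w/\Lambda$. Then $\|u\|\le2\|s\|$ and $u^\top Qu\le s^\top Qs-\|w\|^2/\Lambda$. Its companion satisfies $u'-s\in U^\perp$ and $\|u'\|<r$, so $u'\in\mathcal D\cap V$. The inequality $M(u')\ge M(s)$ reduces to $u'^\top Qu'\ge s^\top Qs$. Now (2.3) gives $\|w\|^2\le\Lambda\gamma^2r^2$, and thus $\|w\|=O(\epsilon)$.

We have $\nabla M(s)=g+J^\top\bar\lambda+\nabla\Psi(x)+Qs$. By (2.7) and (2.8), this vector is within $O(\epsilon+\gamma r)=O(\epsilon)$ of $\nabla\mathcal L(\bar x,\bar\lambda)$. Since $\nabla M(s)+\nu=w$,
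$$\|\nabla\mathcal L(\bar x,\bar\lambda)+\nu\|=O(\epsilon).\tag{2.10}$$

*Condition (ii).* By (2.7) and Taylor's theorem,
$$\|c(\bar x)-\hat c\|\le\epsilon+\|Js\|+\epsilon r+Lr^2\le K_1\epsilon$$
for a constant $K_1\ge1$.

Suppose that $\|\hat c\|\ge2\rho K_1\epsilon$. Then $\lambda=\rho\hat c/\|\hat c\|$ and $c(\bar x)\ne0$. The vector $\lambda'=\rho c(\bar x)/\|c(\bar x)\|$ satisfies $\|\lambda'-\lambda\|\le2\rho K_1\epsilon/\|\hat c\|\le1$. Since $N_{\mathcal X}(\bar x)$ is a cone, Assumption 2.2 and (2.10) give
$$4L=\rho\mu\le\|\nabla c(\bar x)^\top\lambda'+\nu\|\le O(\epsilon)+L+L\|\lambda'-\bar\lambda\|\le2L+O(\gamma).$$
This is impossible when $\gamma\le1/K$ and $K$ is large. Hence $\|c(\bar x)\|\le(2\rho+1)K_1\epsilon$.

*Condition (iii).* Let $u\in\mathcal X-\bar x$ with $\|u\|\le r/4$, and let $u'$ be its companion. Then $\bar x+u'\in\mathcal X$ and $\|s+u'\|\le r/6+3r/4<r$. Also $\nu^\top u'=\nu^\top u$ and $Ju'=Ju$. By (2.9) and (2.3),
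$$0\le2\big(M(s+u')-M(s)\big)\le-2\nu^\top u+4\alpha\|Ju\|^2+u^\top Qu+\gamma^2\|u\|^2.$$
Since $\|J-\nabla c(\bar x)\|\le\epsilon+Lr\le2Lr$,
$$4\alpha\|Ju\|^2\le8\alpha\|\nabla c(\bar x)u\|^2+32L^2\gamma\|u\|^2.$$
With (2.8), this proves (iii) for $\beta=8\alpha$ and tolerance $O(\gamma)$. ∎

**Theorem 2.7 (Iteration complexity).** In an accurate run, Algorithm 1 stops in Step 4 within $T=\tilde O(\epsilon^{-1}\gamma^{-2})$ iterations. Level $\ell$ is refreshed at most $1+27\kappa n/(\omega_\ell R_\ell)$ times.

*Proof.* Consider an iteration that reaches Step 5 with index $j$. A superscript $+$ marks quantities after that step.

The step lowers $\Phi$ by at least $\omega_nR_n/9$, by Lemma 2.5. Moving anchors to $x^+$ removes nonnegative terms from $\Psi(x^+)$. If $j<n$, one of the removed terms is at least $\omega_jR_j/(2n)$. In either case, these two effects lower the merit value by at least $\omega_jR_j/(9n)$.

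The refresh also changes $p_j,\dots,p_n$. The point $x^+$ is within $2R_\ell$ of both the old and the new anchor of level $\ell$. Hence (2.6) gives
$$\|h_n^+(x^+)-h_n(x^+)\|\le14\eta\sum_{\ell\ge j}\omega_\ell R_\ell\le28\eta\omega_jR_j.$$
The map $(t,z)\mapsto t+\varphi(z)$ is $2\rho$-Lipschitz, and $56\rho\eta\le1/(18n)$. Therefore
$$\Phi^+(x^+)\le\Phi(x)-\frac{\omega_jR_j}{18n}.$$

By (2.7), the merit value starts at no more than $f(x_0)+1+2\rho L$. At every iterate it is at least $\inf_{\mathcal X}f-1$. The difference is at most $3\rho L$, so the indices $j_t$ chosen in Step 5 satisfy
$$\sum_t\omega_{j_t}R_{j_t}\le54\rho Ln=27\kappa n.$$
Every term is at least $\epsilon\gamma^2$, so fewer than $T$ iterations reach Step 5. After initialization, level $\ell$ is refreshed only when $j_t\le\ell$. Each such iteration contributes at least $\omega_\ell R_\ell$ to the sum. ∎

**Remark 2.8.** A step may gain only about $\epsilon\gamma^2$, while the constraint value is known only to accuracy $\epsilon$. This causes no difficulty because the estimation errors are part of $\Phi$ and stay fixed between refreshes. Only their changes have to be paid for.

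## 3 Sample Complexity

Fix $\delta\in(0,1)$. For a sufficiently large constant $K_0=K_0(L,\mu,m)$, set
$$\iota=K_0n^4\log\frac{2dnT}\delta,\qquad N_\ell=\Big\lceil\frac{\iota R_\ell^{2+2\chi_{\ell-1}}}{\omega_\ell^2}\Big\rceil,\qquad N'_\ell=\Big\lceil\frac{\iota R_\ell^2}{\gamma^2}\Big\rceil.\tag{3.1}$$

We use the matrix Hoeffding inequality [17] in the following form. Consider $N$ i.i.d. vectors or matrices with dimensions at most $d+m+1$, all within distance $\varsigma$ of a fixed point. With probability at least $1-\delta'$, their mean is within $O(\varsigma\sqrt{\log(2d/\delta')/N})$ of its expectation. Applied componentwise, this also covers tuples of $m+1$ matrices.

**Lemma 3.1.** Under Assumption 2.1, conditions (2.4) and (2.5) hold throughout the run with probability at least $1-\delta/2$.

*Proof.* Condition on the history before a refresh of level $\ell\ge1$. By the choice of $j$ in Step 5, $\|x-a_{\ell-1}\|\le2R_\ell$ on every run.

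In (2.2), the part of $H_{\ell-1}(x,\theta)$ that depends on $\theta$ is the remainder of the Taylor expansion of degree $1+\chi_{\ell-1}$ at $a_{\ell-1}$. Its norm is at most $8LR_\ell^{2+\chi_{\ell-1}}$. The norm of its Jacobian is at most $4LR_\ell^{1+\chi_{\ell-1}}$. The sampled Hessian differences have norm at most $2LR_\ell$. For $\ell=0$, the sampled quantities lie within these same distances of fixed points, by Assumption 2.1 and $R_0\ge1$.

Apply Hoeffding's inequality with a union bound over the $O(nT)$ batches. For large $K_0$, the three sampling errors are at most $\eta\omega_\ell R_\ell$, $\eta\omega_\ell$ and $\eta\gamma/(n+1)$, respectively. Since $E_\ell$ is a sum of at most $n+1$ errors of the third kind, (2.4) follows.

Under Option I, (2.5) follows from $2\rho\eta\le1$. Under Option II, $W$ averages at least $\iota\gamma^{-2}$ unbiased matrices of norm at most $\kappa$. Including these batches in the union bound gives (2.5). ∎

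**Theorem 3.2 (Cost of estimation).** In an accurate run, all refreshes together use:

- under Option I, $\tilde O(\epsilon^{-3})$ values, gradients and products, and $\tilde O(\epsilon^{-1}\gamma^{-2})$ full Hessians;
- under Option II, $\tilde O(\epsilon^{-3}+\epsilon^{-1}\gamma^{-4})$ values, gradients and products.

*Proof.* One sample in the batch for $(v_\ell,G_\ell)$ costs $O(1)$ values, gradients and products. By Theorem 2.7 and $\omega_\ell R_\ell\le2$, these batches cost a total of
$$\tilde O\Big(\frac{N_\ell}{\omega_\ell R_\ell}\Big)=\tilde O\Big(\frac1{\epsilon\gamma^2}+\frac{R_\ell^{1+2\chi_{\ell-1}}}{\omega_\ell^3}\Big)$$
at level $\ell$. The first term is at most $\epsilon^{-3}$. If $\gamma R_\ell>\epsilon/2$, the second term is $O(\epsilon^{-3})$.

Otherwise $\omega_\ell=\gamma R_\ell$, $\ell\ge1$ and $\gamma R_{\ell-1}\le\epsilon$. Under Option I we then have $\chi_{\ell-1}=1$, and the second term equals $\gamma^{-3}\le\epsilon^{-3}$. Under Option II it equals $\gamma^{-3}R_\ell^{-2}\le\epsilon^{-1}\gamma^{-4}$.

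Under Option I, the number of full Hessians at level $\ell$ is
$$\tilde O\Big(\frac{N'_\ell}{\omega_\ell R_\ell}\Big)=\tilde O\Big(\frac1{\epsilon\gamma^2}+\frac{R_\ell}{\gamma^2\omega_\ell}\Big),$$
and $R_\ell/\omega_\ell\le2/\epsilon$. Summing over the $n+1$ levels completes the proof. ∎

## 4 Subproblem Solvers

### 4.1 Solver with Explicit Hessians

Under Option I the model $M$ is known. The subspace $V=\mathbb R^d$ is sufficient, with $u'=u$. A minimizer of $M$ over the compact set $\mathcal D$ is therefore admissible, and finding it requires no further evaluations.

### 4.2 Solver with Hessian-Vector Products

We use the following negative-curvature search, which is [3, Theorem 1] applied to quadratics. Let $S$ be an average of symmetric matrices of order at most $d$ and norm at most $\Lambda'$, and let $0<\tau\le\Lambda'$. The search uses $\tilde O(\Lambda'^2\tau^{-2})$ products with individual matrices. With probability at least $1-\delta'$, it either returns a unit vector $w$ with $w^\top Sw\le-\tau/2$, or correctly reports that $S\succeq-\tau I$.

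**Lemma 4.1.** Under Option II, $\tilde O((k+1)\gamma^{-2})$ sampled Hessian-vector products suffice to compute a step $s\in\mathcal D$ that is admissible with probability at least $1-\delta/(2T)$.

*Proof.* The matrix $Q$ is an average of $N_0'=\tilde O(\gamma^{-2})$ symmetric matrices of norm at most $\Lambda$. A product with one of them costs $O(1)$ evaluations. If $U=\mathbb R^d$, take $V=U$ and go to the last paragraph of the proof.

Otherwise, let $A$ be the restriction of $PQP$ to $U^\perp$. Apply the search to $A-\sigma I$ with $\tau=\sigma/2$. If it returns $w$, then $s=rw$ is of type (b). We may therefore assume that $A\succeq(\sigma/2)I$.

*Exact companions.* Let $\bar\jmath$ be the least integer with $2^{\bar\jmath}\sigma/2\ge\Lambda$. For $0\le j\le\bar\jmath$, define
$$t_j=(2^j-1)\sigma/2,\qquad Z_j=-(A+t_jI)^{-1}PQ|_U:\ U\to U^\perp.$$
Every eigenvalue $a$ of $A$ satisfies $a+t_{j+1}\le2(a+t_j)$. Hence $\|Z_jy\|\le2\|Z_{j+1}y\|$ for $y\in U$. Also $\|Z_{\bar\jmath}\|\le1$. The vector $Z_jy$ minimizes
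$$z'\mapsto(y+z')^\top Q(y+z')+t_j\|z'\|^2\quad\text{over }U^\perp.\tag{4.1}$$

Write an arbitrary $u$ as $y+z$, with $y\in U$ and $z\in U^\perp$. If $\|Z_0y\|\le\|u\|$, take $j=0$. Otherwise take the largest $j$ with $\|Z_jy\|>\|u\|$. In the latter case $j<\bar\jmath$, so $\|z\|\le\|Z_jy\|\le2\|u\|$.

In both cases $t_j\|z\|^2\le t_j\|Z_jy\|^2$. Comparing $Z_jy$ with $z$ in (4.1), we find that $u''=y+Z_jy$ satisfies
$$u''^\top Qu''\le u^\top Qu,\qquad\|u''\|\le\sqrt5\,\|u\|.$$

*Approximate companions.* For each $j$ and each vector in an orthonormal basis of $U$, apply Lemma A.1 with target error $\gamma^2/(6\Lambda\sqrt d)$. The lemma applies because $t_j\le2\Lambda$. This gives linear maps $\tilde Z_j:U\to U^\perp$ with $\|\tilde Z_j-Z_j\|\le\gamma^2/(6\Lambda)$.

Set $V=U+\sum_j\operatorname{range}\tilde Z_j$. The vector $u'=y+\tilde Z_jy$ lies in $V$ and satisfies $u'-u\in U^\perp$ and $\|u'\|\le3\|u\|$. Moreover,
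$$u'^\top Qu'-u''^\top Qu''\le\Lambda\|u'-u''\|\,\|u'+u''\|\le\gamma^2\|u\|^2.$$
Thus $V$ is sufficient.

Finally, $\dim V=\tilde O(k+1)$. Multiplying a basis of $V$ by $Q$ determines $M$ on $V$, and we minimize it over $\mathcal D\cap V$. In total we use at most one search, $\tilde O(k+1)$ linear solves and $\tilde O(k+1)$ products with $Q$. Each costs $\tilde O(\gamma^{-2})$ evaluations. Dividing the failure probability among the randomized calls affects only logarithms. ∎

### 4.3 Overall Sample Complexity

**Theorem 4.2 (Main result).** Suppose Assumptions 2.1 and 2.2 hold on a closed convex set $\mathcal X$. Let $\epsilon_g,\epsilon_H,\delta\in(0,1)$, let $K$ be as in Lemma 2.6, and set
$$\epsilon=\frac{\min\{\epsilon_g,\epsilon_H\}}K,\qquad\gamma=\frac{\min\{\epsilon_H,\epsilon_g^{1/3}\}}K.$$
Run Algorithm 1 with the batch sizes (3.1) and the solvers above. With probability at least $1-\delta$, it returns an $(\epsilon_g,\epsilon_H)$-accurate second-order stationary point with radius $\sqrt{\epsilon\gamma}/4$, within the following budgets.

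(i) Under Option I,
$$\mathcal W_{\rm H}=\tilde O(\epsilon_g^{-3}+\epsilon_H^{-3}),\qquad\mathcal W=\tilde O(\epsilon^{-3}+d\,\epsilon^{-1}\gamma^{-2}).$$

(ii) Under Option II,
$$\mathcal W=\tilde O(\epsilon^{-3}+(k+1)\,\epsilon^{-1}\gamma^{-4}).$$
For fixed $k$, this is $\tilde O(\epsilon_g^{-3}+\epsilon_g^{-1}\epsilon_H^{-4}+\epsilon_H^{-5})$.

If the algorithm returns its current iterate when the budget is exhausted, the bounds hold on every run and the probability guarantee is unchanged.

*Proof.* The working tolerances satisfy $\epsilon\le\gamma\le\epsilon^{1/3}$ and $\gamma\le1/K$. By Lemma 3.1, Section 4.1 and Lemma 4.1, the run is accurate with probability at least $1-\delta$. On this event, Theorem 2.7 and Lemma 2.6 give stationarity, because $K\epsilon\le\epsilon_g$ and $K\gamma\le\epsilon_H$.

Part (i) follows from Theorem 3.2, since $\epsilon^{-1}\gamma^{-2}\le\epsilon^{-3}$ and a Hessian can be formed from $d$ products. For part (ii), add the cost of $T$ calls to the solver of Lemma 4.1. ∎

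**Corollary 4.3 (Guarantee in expectation).** With budgets of the same order, one can ensure that the residuals in (i), (ii) and (iii) of Definition 1.2 have expectations at most $\epsilon_g$, $\epsilon_g$ and $\epsilon_H$. Here a residual is the smallest nonnegative tolerance for which the condition holds, for suitable random $(\lambda,\nu,\beta)$.

*Proof.* Apply Theorem 4.2 with halved tolerances and $\delta=\min\{\epsilon_g,\epsilon_H\}/(2L(T+1))$. The number $T$ does not depend on $\delta$. On the failure event, take $(\lambda,\nu,\beta)=0$. The output is within $Tr\le T$ of $x_0$, so every residual is then at most $L(T+1)$. ∎

## 5 Lower Bounds

### 5.1 Dependence on the Tolerances

Chen et al. [9, Theorem 4.2] study unconstrained problems with a bounded initial gap, a bounded gradient, almost surely bounded derivative noise, and samplewise Lipschitz gradients and Hessians. Fix any positive values of these bounds. For small tolerances, and in dimension polynomial in their inverses, they prove that success probability $2/3$ requires $\tilde\Omega(\epsilon_g^{-3}+\epsilon_H^{-3})$ evaluations. This holds even if samples can be reused and each evaluation returns a value, a gradient and a full Hessian.

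With $\mathcal X=\mathbb R^d$ and $c\equiv0$, their problems satisfy our assumptions. Combining their bound with Theorem 4.2 gives the following.

**Corollary 5.1.** Over the problems (1.1) satisfying Assumptions 2.1 and 2.2, the optimal count $\mathcal W_{\rm H}$ in high dimension is $\tilde\Theta(\epsilon_g^{-3}+\epsilon_H^{-3})$. If $k$ is bounded and $\epsilon_H\ge\sqrt{\epsilon_g}$, the optimal count $\mathcal W$ is $\tilde\Theta(\epsilon_g^{-3})$.

### 5.2 Dependence on the Set

The next proof uses the Gaussian conditioning argument of Simchowitz, El Alaoui and Recht [16]. It also uses the standard construction of random signs with limited independence from a linear code.

**Theorem 5.2.** For all sufficiently large $k$ and all $d\ge k$, there is a polyhedron $\mathcal X\subset\mathbb R^d$, with lineality space of codimension $k$, for which the following holds. Let $r_0\le1$, $\epsilon_g\le10^{-5}r_0$ and $\epsilon_H\le10^{-5}$. Suppose a randomized algorithm meets Definition 1.2 with probability at least $1/2$ on every noiseless quadratic problem over $\mathcal X$ with $c\equiv0$, $x_0=0$ and $L=6$. Then its worst-case sample complexity is $\mathcal W=\Omega(k)$, with an absolute constant. The same conclusion holds for the target (1.2).

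*Proof.* Let $N=k-1$ and $q=\lfloor c_1N\rfloor$, where $0<c_1<1/36$ is a small absolute constant.

*The instances.* Let $p$ be the least integer with $2^p>\sum_{i<2q}\binom Ni$. Greedily choose $e_1,\dots,e_N\in\mathbb F_2^p$ so that any $2q$ of them are linearly independent. For $e$ uniform in $\mathbb F_2^p$, set
$$u=N^{-1/2}\big((-1)^{e_i\cdot e}\big)_{i\le N}.$$
The signs of this unit vector are $2q$-wise independent. Its support $\mathcal U$ has at most $2(3N/(2q))^{2q}$ elements. Define
$$\mathcal X=\operatorname{conv}\big(\{0\}\cup\{(1,u_1):u_1\in\mathcal U\}\big)\times\mathbb R^{d-k}.$$

Let $\Gamma$ be a symmetric $N\times N$ matrix, independent of $u$, with independent centered Gaussian entries on and above the diagonal. The variances are $2/N$ on the diagonal and $1/N$ elsewhere. Put $\Gamma_u=\Gamma-uu^\top/6$ and
$$f(t,y,z)=\tfrac1{24}t^2+\tfrac12y^\top\Gamma_uy.$$

Let $\mathcal G$ be the event that $\|\Gamma\|\le3$ and $|u_1^\top\Gamma u_2|\le1/48$ for all $u_1,u_2\in\mathcal U$. Each of these bilinear forms is Gaussian with variance at most $2/N$, and $\|\Gamma\|\to2$ in probability. For small $c_1$, a union bound gives $\mathbb P(\mathcal G)\to1$.

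On $\mathcal G$ we have $\|\nabla^2f\|\le4$, and the assumptions hold with $L=6$ and $\mu=1$. Every $(t,y,z)\in\mathcal X$ then satisfies $\|y\|\le t\le1$ and $|y^\top\Gamma y|\le t^2/48$.

*A stationary point reveals $u$.* Work on $\mathcal G$, and let $x=(t,y,z)$ satisfy Definition 1.2. Suppose that $(u^\top y)^2\le t^2/4$, and put $x'=(t,y,0)$. Then
$$\nabla f(x)^\top x'=2f(x)\ge\big(\tfrac1{12}-\tfrac1{48}-\tfrac1{24}\big)t^2=\tfrac1{48}t^2.$$
Since $x-x'\in\mathcal X$, we have $\nu^\top x'\ge0$. Condition (i) now gives $t\le48\sqrt2\,\epsilon_g$. Hence $\|\nu\|\le4\sqrt2\,t+\epsilon_g\le385\epsilon_g$.

The direction $w=\frac{r_0}2(1,u,0)$ satisfies $x+w\in\mathcal X$, $\|w\|=r_0/\sqrt2$ and $w^\top\nabla^2f\,w\le-\|w\|^2/32$. Condition (iii) would imply $1/32\le\epsilon_H+1100\epsilon_g/r_0$, which is false. Under (1.2), the bound on $t$ is the same and $w\in T_{\mathcal X}(x)$ gives a contradiction directly. Therefore every successful output satisfies
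$$(u^\top y)^2>t^2/4\ge\|y\|^2/4.\tag{5.1}$$

*Few products do not reveal $u$.* Fix the internal randomness of an algorithm that makes at most $q-1$ evaluations. Each evaluation is determined by one product with $\Gamma_u$. Treat the output $y$ as one more query. By orthogonalizing and padding, we may assume that there are $q$ adaptive orthonormal queries $w_1,\dots,w_q$.

Let $\Pi_i$ project onto the span of the first $i$ queries, and set $\tau=9q/N<1/4$. By (5.1), success on $\mathcal G$ implies the event $\mathcal E=\{\|\Pi_qu\|^2>\tau\}$.

Stop the interaction just before answering the first query with $\|\Pi_iu\|^2>\tau$. Let $\mathbb P_1$ be the joint law of $u$ and the stopped transcript. Let $\mathbb P_0$ be the corresponding law when the answers come from $\Gamma$ instead of $\Gamma_u$. These data determine whether $\mathcal E$ occurs.

Given $u$ and the earlier answers, the part of answer $i$ in the range of $\Pi_{i-1}$ is known by symmetry of the matrix. By orthogonal invariance of $\Gamma$, the remaining part is Gaussian with covariance $(I-\Pi_{i-1}+w_iw_i^\top)/N$. Its means under the two laws differ by at most $|u^\top w_i|/6$ in norm. The chain rule for relative entropy gives
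$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac N{72}\,\mathbb E_1\sum_{i\text{ answered}}(u^\top w_i)^2\le\frac{N\tau}{72}=\frac q8.$$

When the answers come from $\Gamma$, the unstopped queries are independent of $u$. For a fixed projector $\Pi$ of rank $q$, the quantity $\|\Pi\sqrt Nu\|^{2q}$ is a polynomial of degree $2q$ in the signs. Its mean is therefore the same as for independent signs.

That mean is at most its value for a standard Gaussian vector. To see this, write $\|a\|^{2q}=\mathbb E(g^\top a)^{2q}/(2q-1)!!$ with $g$ standard Gaussian, and compare even moments of linear forms. Thus
$$\mathbb E\|\Pi\sqrt Nu\|^{2q}\le\prod_{i<q}(q+2i)\le(3q)^q,$$
and Markov's inequality gives $\mathbb P_0(\mathcal E)\le3^{-q}$.

By data processing, $\mathbb P_1(\mathcal E)\,q\log3\le q/8+\log2$. Hence $\mathbb P_1(\mathcal E)\le1/4$ for large $q$, and this bound survives averaging over the internal randomness. Since $\mathbb P(\mathcal G)>1/2$, some instance in $\mathcal G$ has success probability below $1/2$. ∎

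**Remark 5.3.** For $\epsilon_H=\sqrt{\epsilon_g}$, Theorem 4.2 certifies the radius $\epsilon_g^{3/4}/(4K)$. This meets the hypotheses of Theorem 5.2 once $\epsilon_g$ is small. At any such fixed accuracy, the optimal worst-case count is therefore $\mathcal W=\tilde\Theta(k)$.

## 6 Final Remarks

When sampled Hessians are available, expectation constraints and an arbitrary convex set change the evaluation complexity of second-order stationarity by at most logarithmic factors. With Hessian-vector products alone, the set costs a factor linear in $k$, and this dependence cannot be removed.

The results have two limitations.

- **Arithmetic cost.** As in [6], the bounds count evaluations. Our subproblems minimize a known quadratic over part of a ball. This can be done in polynomial time, to any given precision, when $\mathcal X$ is defined by a fixed number of linear inequalities [5]. That case includes slack formulations with fixed $m$. For general $\mathcal X$ the subproblem is NP-hard, and even checking constrained second-order conditions is hard [15].
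- **The mixed term.** For $\epsilon_g\ll\epsilon_H\ll\sqrt{\epsilon_g}$, the term $\epsilon_g^{-1}\epsilon_H^{-4}$ of Option II exceeds the unconstrained rate $\epsilon_g^{-3}+\epsilon_H^{-5}$. We do not claim that this term is optimal, or that the joint dependence on $k$ and the tolerances is.

## Appendix A. Additional Results

The following is a standard variance-reduced linear solver; compare [12]. We include the short proof.

**Lemma A.1.** Let $S\succeq(\sigma/2)I$ be the average of $N'_0$ symmetric matrices $S_i$ with $\|S_i\|\le3\Lambda$, and let $\|y\|\le\Lambda$. For $\tau,\delta'\in(0,1)$, one can compute $S^{-1}y$ to error $\tau$, with probability at least $1-\delta'$, using
$$O\Big((N_0'+\gamma^{-2})\log\frac2{\gamma\tau\delta'}\Big)$$
products with the matrices $S_i$.

*Proof.* Given an approximation $z$, compute $y'=y-Sz$ exactly and let $w_*=S^{-1}y'$. Starting from $w_0=0$, iterate
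$$w_{t+1}=w_t-\vartheta(S_{i_t}w_t-y'),\qquad\vartheta=\frac\sigma{576\Lambda^2},$$
with independent uniform indices $i_t$.

We have $\|S_iw-y'\|\le3\Lambda\|w-w_*\|+6\Lambda\|w_*\|$. Hence $D_t=\mathbb E\|w_t-w_*\|^2$ satisfies
$$\begin{aligned}D_{t+1}&\le(1-\vartheta\sigma+18\vartheta^2\Lambda^2)D_t+72\vartheta^2\Lambda^2\|w_*\|^2\\&\le\big(1-\tfrac{\vartheta\sigma}2\big)D_t+\tfrac{\vartheta\sigma}8\|w_*\|^2.\end{aligned}$$
For $t=\lceil4/(\vartheta\sigma)\rceil=O(\gamma^{-2})$, this gives $D_t\le(e^{-2}+\frac14)\|w_*\|^2\le\frac12\|w_*\|^2$. Replacing $z$ by $z+w_t$ therefore halves the expected squared error.

The initial error at $z=0$ is at most $2\Lambda/\sigma=12/\gamma$. Repeating the procedure $O(\log(2/(\gamma\tau\delta')))$ times and applying Markov's inequality proves the claim. ∎
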